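# Long-Term Partnership Contracts: Sealed Plans and the Fixed Cost of Moral Hazard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the total surplus lost to moral hazard when a finite partnership runs for $T$ periods under one sharing contract. Partners are risk neutral, liability is unlimited, output may be thrown away, and output distributions have full support. If one partner can deposit a sealed plan at the start, the least equilibrium loss is bounded independently of $T$. No identifiability condition is needed. If shares depend on outputs alone, the loss is $O(\log T)$ in generic monotone work-or-shirk games where work is efficient. There the partners build the seal out of the noise in production. A dual argument gives lower bounds. In one two-partner example, the least loss has order $1$ with a sealed plan, order exactly $\log T$ without one, and order at least $\sqrt{T/\log T}$ if all output must be distributed.

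## 1 Introduction

We ask how the cost of moral hazard grows with the life of a partnership. When output does not reveal which partner shirked, incentives for all of them may require that some output be thrown away (Holmström (1982)). Cheng (2004) uses linear programming duality to measure this cost in a single period, and finds the second best with two partners, two actions and two outputs. If behavior depends only on past outputs, the same cost is paid again in every period. This is the inefficiency found by Radner, Myerson and Maskin (1986).

We show that the cost need not recur. Throughout, the partnership is finite, the partners are risk neutral and have unlimited liability, and output is publicly observed every period and has full support. There are three results.

First, suppose one partner can deposit a sealed message before production starts. Then in **every** such partnership the total loss over $T$ periods can be held below a constant independent of $T$ (Theorem 3). There is no mediator and no other communication.

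Second, suppose the contract can use nothing but outputs. In work-or-shirk games where work is efficient and raises the chance of success, a generic condition gives a total loss of $O(\log T)$ (Theorem 7). The condition excludes the two borderline cases in Cheng's Remark 16.

Third, neither instrument in the first result can be dropped in general. Suppose the efficient profile is unique and a profitable collection of deviations is unidentifiable at every action profile. Then the loss is at least of order $\log T$ without the message, and at least of order $\sqrt{T/\log T}$ under the exact budget constraint (Theorem 6). These bounds cover all Nash equilibria. The logarithmic bound is attained in an example (Theorem 9).

Several ingredients have a history. Legros and Matthews (1993) use rare shirking to improve one-period contracts. Rahman and Obara (2010) use secret recommendations and secret transfers between partners, and identify unattributable deviations as the obstacle to doing so. Kandori and Obara (2006) show that strategies depending on one's own past actions can outperform public ones. The use of one fine to cover many periods is due to Abreu, Milgrom and Pearce (1991), who delay the release of output. Versions with private signals appear in Fuchs (2007), Obara (2009) and Chan and Zhang (2016).

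The closest works are Rahman (2014) and Chan and Zhang (2023), where secret randomization takes the place of delay. Their conclusions concern the limiting loss *per period*. To bound the *total* loss, secret departures from efficient play must become arbitrarily rare while the expected fine stays bounded. We achieve this by pairing the fine with an offsetting transfer between two partners. As far as we know, the bounded loss and both logarithmic bounds are new. The square-root bound is a likelihood ratio argument in the manner of Sugaya and Wolitzky (2025). The idea of commitment through a noisy channel comes from Crépeau and Kilian (1988) and Crépeau (1997). Here the channel is production itself, and every step must be an exact best response.

Section 2 defines the contracts, and Section 3 treats sealed plans. Section 4 derives the lower bounds. Section 5 treats work-or-shirk games, and Section 6 determines the order of the second-best loss in the example.

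## 2 Long-Term Contracts

There are $n\ge2$ partners. Partner $i$ has a finite action set $A_i$ and a cost function $v_i$. The profile $a$ produces output $y_k$, $k=1,\dots,K$, with probability $\pi_k(a)\ge\underline\pi>0$. Put
$$E(a)=\sum_k\pi_k(a)y_k,\qquad W(a)=E(a)-\sum_iv_i(a_i),\qquad W^*=\max_aW(a).$$
We refer to partner 1 as "she" and to each other partner as "he".

Production takes place at dates $t=1,\dots,T$. Given the current actions, the output $y_{k(t)}$ is drawn independently of the past. Partners observe their own actions and all past outputs. A partner's payoff is the final share less the total cost, without discounting.

An *output contract* specifies real shares $s_i$, as functions of the output sequence, subject to the weak budget constraint
$$\sum_is_i\le\sum_ty_{k(t)}\quad\text{in every contingency.}\tag{1}$$
In a *sealed-plan contract*, partner 1 also chooses a message from a finite set before date 1. The others do not see it until production ends. Shares may depend on it, and (1) still applies. The message does not restrict her actions.

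The *loss* of a Nash equilibrium is $TW^*$ minus the sum of expected payoffs. Let $\Lambda_T$ be the infimum of the loss over output contracts and their equilibria. Let $\Lambda_T^s\le\Lambda_T$ be the infimum over sealed-plan contracts. In Cheng's notation, $\Lambda_1=W^*-\sup_\alpha m(\alpha)$.

A strategy is *public* if it depends only on past outputs. The following benchmark is standard; compare Fudenberg and Levine (1994).

**Proposition 1** *With output contracts and equilibria in public strategies, the infimum of the loss is $T\Lambda_1$.*

**Proof.** Repeating a one-period contract gives the upper bound. For the lower bound we use induction. Each first output $y_k$ has positive probability, so play after it is a public-strategy equilibrium of the remaining game. Let $U_{ik}$ be partner $i$'s expected share less costs from date 2 on. By induction,
$$\sum_iU_{ik}\le y_k+(T-1)(W^*-\Lambda_1).$$
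First-period play is an equilibrium for the shares $U_{ik}$, which form a one-period contract after constants are subtracted. Hence total payoffs are at most $T(W^*-\Lambda_1)$. ■

**Example 2** Two partners choose $a_i\in\{0,1\}$ at cost $2a_i$. Output is 12 with probability $(1+a_1+a_2)/4$, and otherwise 0. Thus $W^*=5$. If one partner shirks for sure, the surplus is at most 4. Otherwise each must gain at least 8 from high output. Then at least 4 is thrown away after low output, which has probability at least $1/4$. Giving all output to one partner attains a surplus of 4, so $\Lambda_1=1$.

Public strategies therefore lose $T$ in this example. Theorem 7 will reduce the loss to $O(\log T)$ within the same class of contracts.

## 3 Sealed Plans

**Theorem 3** *For every finite partnership with full support there is a constant $B$ such that $\Lambda_T^s\le B$ for all $T$.*

The contract works as follows. Partner 2 starts with a debt $B$, whose final value will be thrown away. In an ordinary period the debt shrinks by a factor that depends on output, and this supplies his missing incentive. Very rarely, the plan tells partner 1 to make a particular output as unlikely as she can. If that output occurs anyway, the debt jumps up. The jumps keep the expected debt at $B$, so the same debt can be used in every period.

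Partner 2 could profit by making jumps less likely. To remove this motive, partner 1 compensates him whenever a jump occurs. That payment gives her exactly the incentive she needs to follow the plan.

**Proof.** *Step 1: the actions.* Write $b$ for a profile of partners $2,\dots,n$. For $f\in\mathbb R^K$, $\eta\in(0,1)^K$ and $a^0,\dots,a^K\in A_1$, define
$$\Psi(a^0,\dots,a^K;b)=\sum_kf_k\pi_k(a^0,b)-\sum_k\eta_k\pi_k(a^k,b)-v_1(a^0)-\sum_{i\ge2}v_i(b_i).$$
At $(f,\eta)=(y,0)$ this equals $W(a^0,b)$. Choose $(f,\eta)$ so close to $(y,0)$ that every maximizer of $\Psi$ has $W(a^0,b)=W^*$. By avoiding finitely many hyperplanes, we also ensure:

(∗) Two arguments with the same value of $\Psi$ have the same $2K$ numbers $\pi_k(a^0,b)$ and $\pi_k(a^k,b)$, and hence the same cost term.

Fix a maximizer $(a^0,\dots,a^K;b)$. Since $\eta_k>0$, the action $a^k$ minimizes $\pi_k(\cdot,b)$. Among these minimizers we may take $a^k$ to maximize $E(\cdot,b)-v_1(\cdot)$.

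Holding $a^0,\dots,a^K$ fixed, write $\Psi(b')$ for the value of $\Psi$ at $b'$, and set
$$P_k(b')=\pi_k(a^0,b'),\qquad Q_k(b')=\pi_k(a^k,b'),\qquad r_k=\frac{P_k(b)}{Q_k(b)}\ge1 .$$
Let $g_k=G+nf_k-y_k$, with $G$ so large that every $g_k\ge n$. Define
$$d_k(b')=g_k\left(\frac{r_kQ_k(b')}{P_k(b')}-1\right),\qquad \bar d(b')=\sum_kP_k(b')d_k(b').$$
If $\Psi(b')=\Psi(b)$, then (∗) gives $d_k(b')=0$ for all $k$. Choose $\gamma>0$ such that $\Psi(b')\le\Psi(b)-\gamma$ in all other cases. Let $D=\max_{k,b'}|d_k(b')|$ and
$$B=\max\{g_1,\dots,g_K,\,2D,\,2D^2/\gamma\}.$$
None of these quantities depends on $T$.

*Step 2: the contract.* Fix $T$ and a small $\varepsilon>0$. A plan is a list of labels $j_t\in\{0,\dots,K\}$. Partner 1 draws the labels independently, giving probability $\varepsilon$ to each nonzero label, and plays $a^{j_t}$ at date $t$. The others always play $b$. Put
$$I_{kt}=\frac{\mathbf 1\{j_t=0,\ k(t)=k\}}{1-K\varepsilon},\qquad J_{kt}=\frac{\mathbf 1\{j_t=k,\ k(t)=k\}}{\varepsilon}.$$
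If the others play $b'$, these variables have means $P_k(b')$ and $Q_k(b')$.

For date $t$, each partner $i\ge3$ receives $\sum_k(f_kI_{kt}-\eta_kJ_{kt})$. Partner 2 receives
$$\sum_k\big[(f_k-g_k)I_{kt}+(g_kr_k-\eta_k)J_{kt}\big]-c(j_t),$$
and partner 1 receives the rest of that date's output. The constants $c(j)$ are chosen so that her expected net payoff from $a^j$ under label $j$ is zero. Finally, partner 2 pays the fine
$$X=B\prod_{t=1}^T\sum_k\left[\Big(1-\frac{g_k}B\Big)I_{kt}+\frac{g_kr_k}BJ_{kt}\right]\ge0,$$
which is thrown away. Thus (1) holds.

*Step 3: partners other than 2.* The current label is independent of everything a partner $i\ge3$ has seen. His expected payoff for the period is $\Psi(b')$ plus a constant, so $b_i$ is optimal.

Under label 0, partner 1's receipt from $y_k$, apart from $c(0)$, tends to $f_k+G$ as $\varepsilon\to0$. Against these limiting receipts, every action is either strictly worse than $a^0$ or, by (∗), has the same output distribution and cost. So $a^0$ is optimal for small $\varepsilon$.

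Under label $k\ge1$, she receives the output plus $c(k)$. If the output is $y_k$, she also pays the positive amount $[g_kr_k-(n-1)\eta_k]/\varepsilon$. So $a^k$ is optimal for small $\varepsilon$. Every label has value zero to her, so she is willing to randomize over plans.

*Step 4: partner 2.* Fix any pure strategy of partner 2. It determines the profile $b_t$ of partners $2,\dots,n$ as a function of past outputs. Let $\nu_t=\mathbf 1\{\Psi(b_t)\neq\Psi(b)\}$. Let $\mathbb E^\varepsilon$ denote expectation under the resulting law of outputs. Let $\mathbb E^0$ denote the corresponding expectation when partner 1 always plays $a^0$.

Apart from the fine, his expected payoff at date $t$ is $\Psi(b_t)+\bar d(b_t)$ plus a constant. His gain over obedience, apart from the fine, is therefore at most
$$\mathbb E^\varepsilon\sum_t\nu_t\big(\bar d(b_t)-\gamma\big).\tag{2}$$
Summing over the independent labels, his expected fine is
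$$B\sum_{k(1),\dots,k(T)}\prod_t\left[\Big(1-\frac{g_{k(t)}}B\Big)P_{k(t)}(b_t)+\frac{g_{k(t)}r_{k(t)}}BQ_{k(t)}(b_t)\right]=B\,\mathbb E^0\prod_t\Big(1+\frac{d_{k(t)}(b_t)}B\Big).$$
Under obedience this equals $B$. Now use $u-1\ge\log u$, together with $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The expected fine minus $B$ is at least
$$\mathbb E^0\sum_t\nu_t\big(\bar d(b_t)-D^2/B\big)\ \ge\ \mathbb E^0\sum_t\nu_t\big(\bar d(b_t)-\gamma/2\big).\tag{3}$$
By full support, the likelihood ratio of the two output laws tends to 1 as $\varepsilon\to0$. The convergence is uniform over output sequences and strategies. Subtracting (3) from (2), his total gain is at most
$$\big(-\gamma/2+o(1)\big)\,\mathbb E^0\sum_t\nu_t .$$
For small $\varepsilon$ this is nonpositive for every strategy.

The prescribed strategies thus form an equilibrium, with loss $B+O(\varepsilon T)$. Letting $\varepsilon\to0$ proves the theorem. ■

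## 4 Duality

Cheng's dual problem ranges over deviations that are unidentifiable at a given profile. Secret randomization can separate such deviations. The ones that still matter are unidentifiable at all profiles, as in Rahman and Obara (2010).

A *disguise* is a collection of maps $\phi_i$, from actions of partner $i$ to mixed actions of partner $i$, such that for every $a$ the distribution
$$\pi'(a)=\pi(\phi_i(a_i),a_{-i})$$
does not depend on $i$. Its gain at $a$ is Cheng's dual objective less the surplus:
$$g(a)=\sum_k\pi'_k(a)y_k-\sum_iv_i(\phi_i(a_i))-W(a).$$

**Example 4** Two partners choose efforts $0,1,2$ at costs $0,1,15$. A success yields 64 and a failure yields 0. The probability of success is $3/4$ if total effort is 4, is $3/8$ if total effort is 3, and is $1/4$ otherwise. The unique efficient profile is $(2,2)$, with $W^*=18$. The maps $\phi_i(a_i)=\max\{a_i-1,0\}$ form a disguise, and $g(2,2)=24-2-18=4$.

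Fix a disguise, a contract of either kind, and a Nash equilibrium. Let $a(t)$ be the profile played at date $t$. Let $X^o$ be the amount thrown away, and define
$$X^w=\sum_t\big(W^*-W(a(t))\big),\qquad X=X^o+X^w,\qquad \ell_t=\frac{\pi'_{k(t)}(a(t))}{\pi_{k(t)}(a(t))}-1 .$$
The loss is $\Lambda=\mathbb EX$. The $\ell_t$ are bounded martingale differences with respect to the full history of play.

**Lemma 5** *If the event $F$ is determined by the outputs before date $t$, then*
$$\mathbb E[\mathbf 1_F\,g(a(t))]\le\mathbb E[\mathbf 1_F\,\ell_tX].$$

**Proof.** Consider the following deviation by partner $i$. On $F$, he draws his date-$t$ action $a_i$ as in equilibrium but plays $\phi_i(a_i)$. Afterwards he behaves as if he had played $a_i$.

The joint law of the message, the drawn actions and the outputs then has density $1+\mathbf 1_F\ell_t$ relative to the equilibrium law. This density is the same for every $i$. Hence the $n$ deviation payoffs add up to
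$$TW^*-\mathbb E[(1+\mathbf 1_F\ell_t)X]+\mathbb E[\mathbf 1_Fg(a(t))].$$
In equilibrium this is at most $TW^*-\mathbb EX$. ■

**Theorem 6** *Suppose that a finite partnership with full support has a unique efficient profile $a^*$, and a disguise with $g(a^*)>0$. For each $q\ge1$ there is $c>0$ such that the following hold for all $T\ge2$.*

*(i) $\Lambda^s_T\ge c$.*

*(ii) If a sealed-plan contract never throws away more than $T^q$, each of its equilibria loses at least $c\sqrt{T/\log T}$. In particular, this holds under the exact budget constraint.*

*(iii) $\Lambda_T\ge c\log T$.*

**Proof.** We write $C$ for constants that depend only on the partnership, the disguise and $q$. Put $g^*=g(a^*)$. Lemma 5 and the uniqueness of $a^*$ give
$$g^*\,\mathbb P(F)-C\,\mathbb P(a(t)\ne a^*)\le\mathbb E[\mathbf 1_F\ell_tX],\qquad\sum_t\mathbb P(a(t)\ne a^*)\le C\Lambda.\tag{4}$$
Taking $t=1$ and the sure event yields $g^*\le C\Lambda$. This proves (i).

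Let $h>0$ bound every $|\ell_t|$. For an interval $I$ of $N$ dates, let $U_I\ge0$ be the largest sum of the $\ell_t$ over an initial segment of $I$, possibly empty. The maximal Azuma–Hoeffding inequality says that $\mathbb P(U_I>u)\le\exp(-u^2/(2h^2N))$. Hence $Z_I=\exp(U_I^2/(4h^2N))$ has mean at most 2. For any probability measure $\mathbb Q$, Jensen's inequality gives
$$\mathbb E_{\mathbb Q}U_I\le2h\sqrt{N\log\mathbb E_{\mathbb Q}Z_I}.\tag{5}$$

For (ii), let $I$ contain all dates and let $\mathbb Q$ have density $X/\Lambda$. By (i), this density is at most $CT^q$. Summing (4) over dates and applying (5), we get
$$g^*T-C\Lambda\le\mathbb E[XU_I]\le C\Lambda\sqrt{T\log T},$$
which proves (ii).

For (iii), take an output contract. By (i) we may assume that $T$ is large. Let $N$ range over the powers of 2 in $[\sqrt T,T/2]$. Their number $J$ has order $\log T$. Define
$$I_N=\{t:N\le T-t<2N\},\qquad Z=\frac1J\sum_NZ_{I_N}.$$
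Let $\mathcal F_t$ be generated by the first $t$ outputs. Given $\mathcal F_{t-1}$, each output has probability at least $\underline\pi$. So a nonnegative $\mathcal F_t$-martingale grows by a factor of at most $1/\underline\pi$ in one period.

Let $\tau$ be the first date at which $\mathbb E[Z\mid\mathcal F_t]>4$, or $T$ if there is none. Doob's inequality gives $\mathbb P(\tau=T)\ge1/2$. The growth bound gives $\mathbb E[Z\mid\mathcal F_\tau]\le4/\underline\pi$.

Apply (4) with $F=\{\tau\ge t\}$, and sum with weight $1/N$ on each $t\in I_N$. The interval $I_N$ contains a date $t\le\tau$ only if $2N>T-\tau$. Therefore
$$\frac{g^*J}2-C\Lambda\le\mathbb E[XV],\qquad\text{where } V=\sum_{N:\,2N>T-\tau}\frac{U_{I_N}}N.\tag{6}$$

We bound the contributions of $X^o$ and $X^w$ separately. Since $X^o$ depends only on outputs, the growth bound gives
$$X^o\le\underline\pi^{-(T-\tau)}\,\mathbb E[X^o\mid\mathcal F_\tau].$$
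This is the step that fails with a sealed plan. Condition on a history up to $\tau$ at which $\mathbb E[X^o\mid\mathcal F_\tau]>0$. Let $\mathbb Q$ be the conditional law reweighted in proportion to $X^o$. Then $\mathbb E_{\mathbb Q}Z_{I_N}\le4J\underline\pi^{-(T-\tau)-1}$, and (5) gives
$$\mathbb E_{\mathbb Q}V\le C\sum_{N:\,2N>T-\tau}\sqrt{\frac{T-\tau+\log T}N}\le C.$$
The last inequality holds because the $N$ in the sum are powers of 2 of size at least $\max\{\sqrt T,(T-\tau)/2\}$. Thus $\mathbb E[X^oV]\le C\Lambda$.

Next apply (5) with density proportional to $X^w+1$. This density is at most $CT$, so
$$\mathbb E[X^wV]\le C(\Lambda+1)\sum_N\sqrt{\frac{\log T}N}\le C(\Lambda+1).$$
Together with (i) and (6), these estimates give $J\le C\Lambda$. ■

Part (ii) also shows that the fines in Theorem 3 cannot in general be bounded by a polynomial in $T$.

## 5 Work-or-Shirk Games

We now return to output contracts. In a *monotone work-or-shirk game*, each partner chooses 0 (shirk) or 1 (work), and some set of outputs, called *successes*, has a probability $p(a)$ that is strictly increasing in each $a_i$. We write $\pi_k(z,w)$ and $p(z,w)$ when partners 1 and 2 play $z$ and $w$ and all others work.

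**Theorem 7** *Consider a monotone work-or-shirk game with full support in which it is efficient for all to work. Suppose that*
$$\pi_k(1,1)\pi_k(0,0)\ne\pi_k(1,0)\pi_k(0,1)\quad\text{for every }k.\tag{7}$$
*Then $\Lambda_T=O(\log T)$. This loss is achieved with shares bounded by a polynomial in $T$.*

With two partners and two outputs, (7) is automatic when Cheng's synergy index $\Pi$ is zero. Otherwise it says that his constant $L$ is neither $0$ nor $-1$. A related cross-product condition appears in Kilian's (2000) work on secure computation.

In the construction, partner 1 secretly selects one test date and shirks on it. She owes partner 2 a large prize if that date brings a success. Since he does not know the date, he always works.

The difficulty is to stop her from naming a different date afterwards. She therefore encodes the date in her first $O(\log T)$ actions, while he acts at random. By (7), their actions are correlated given the outputs, so his record can later be used to audit hers. The following lemma supplies a code that hides the date after every history.

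**Lemma 8** *For each $\beta\in(0,1)$ there is $\kappa\in(0,1/8)$ with the following property. For all large $M$ and all $N\le2^{\kappa M}$, there are a set $\mathcal C\subset\{0,1\}^M$ and a map $\tau:\mathcal C\to\{1,\dots,N\}$ such that:*

*(i) distinct words of $\mathcal C$ differ in more than $4\kappa M$ places;*

*(ii) $\nu(\tau=t\mid\mathcal C)\ge1/(6N)$ for every $t$ and every product distribution $\nu$ whose marginals satisfy $|\nu_j(0)-\nu_j(1)|\le\beta$.*

**Proof.** Choose $\rho>0$ with $4^\rho(1+\beta)/2<1$. Choose $\kappa<\min\{\rho,1/8\}$ so that the binary entropy of $4\kappa$ is less than $\rho$. Put $m_1=\lceil\rho M\rceil$, $m_2=\lceil\log_2N\rceil$ and $m=m_1+m_2$.

Draw an $m\times M$ matrix $G$ uniformly over the field with two elements. Let $\mathcal C$ be the kernel of its first $m_1$ rows. The expected number of nonzero words in $\mathcal C$ of weight at most $4\kappa M$ tends to zero. Writing $|\cdot|$ for weight, we also have
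$$\mathbb E\sum_{u\ne0}\beta^{|uG|}\le2^m\Big(\frac{1+\beta}2\Big)^M\to0 .$$
So for large $M$ some $G$ satisfies (i) and makes this sum at most $1/2$. For every $e\in\{0,1\}^m$, Fourier inversion then gives
$$\nu(Gx=e)=2^{-m}\sum_u(-1)^{u\cdot e}\,\mathbb E_\nu(-1)^{uGx}\in\big[\tfrac12\,2^{-m},\ \tfrac32\,2^{-m}\big].$$
Given $x\in\mathcal C$, each value of the last $m_2$ coordinates of $Gx$ thus has probability at least $2^{-m_2}/3\ge1/(6N)$. Map these values onto $\{1,\dots,N\}$. ■

**Proof of Theorem 7.** *Step 1: notation and strategies.* Let $\gamma>0$ be the least increase in $p$ caused by one partner's work. Fix $H>\max_i|v_i(1)-v_i(0)|/\gamma$. A bonus of $H$ per success makes work strictly dominant in a single period.

A *neutral wage*, against given behavior of the others, is an affine function of the success indicator under which both actions yield expected net payoff zero. Monotonicity ensures that it exists.

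Apply Lemma 8 with $\beta=(1-\underline\pi)/(1+\underline\pi)$. We shall choose an integer $r$ and a bonus $H'$ independent of $T$, then a prize $R$ proportional to $T$, and then $M$ of order $\log T$. It suffices to treat large $T$. Put $D=\kappa M$ and $N=T-(3r+2)M$. Distances between strings are $\ell_1$ distances, and the distance to the empty set is defined to be $M$.

Partners $i\ge3$ always work. Partners 1 and 2 work except as stated in the following five phases. Periods are numbered separately within each phase.

1. **Seal** ($M$ periods). Partner 1 draws $x$ uniformly from $\mathcal C$ and plays $x_1,\dots,x_M$. Partner 2 plays independent fair bits $w_1,\dots,w_M$.

2. **Production** ($N$ periods). Partner 1 shirks only at date $\tau(x)$. Let $\sigma_t$ indicate success at production date $t$, and put $\mathcal C_b=\{x'\in\mathcal C:\sigma_{\tau(x')}=b\}$ for $b=0,1$.

3. **Claim** ($rM$ periods). Partner 1 plays the action $b=\sigma_{\tau(x)}$ throughout. The contract sets $\hat b=1$ if the frequency of success is at least $(p(0,1)+p(1,1))/2$, and $\hat b=0$ otherwise.

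4. **Opening** ($2rM$ periods). Let $z$ be the string she actually played in the seal. For each $j$ she plays $z_j$ for $r$ periods and then $1-z_j$ for $r$ periods. The contract sets $\hat z_j=1$, $\frac12$ or $0$ according as the first $r$ periods have more, equally many or fewer successes than the second. Put $e_j=|\hat z_j-z_j|$.

5. **Audit** ($M$ periods). In period $j$, partner 2 works with probability $\frac12-\eta\xi_j$, using independent randomizations.

To define $\xi_j$, let $k$ be the output index of seal period $j$, and put
$$q_{ak}=\frac{\pi_k(a,1)}{\pi_k(a,0)+\pi_k(a,1)},\qquad u_j=\frac{w_j-q_{0k}}{q_{1k}-q_{0k}},\qquad \xi_j=(1-\hat z_j)u_j+\hat z_j(1-u_j).$$
The denominator of $u_j$ is nonzero by (7). Fix $\eta>0$ so small that the audit probabilities always lie in $[0,1]$.

Whatever strategy partner 1 uses, given her information before the audit the $w_j$ are independent, with means $q_{z_jk}$. Hence $u_j$ has mean $z_j$, and $\xi_j$ has mean $e_j$. If she works in the audit, its periods fail independently with probabilities
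$$\bar q(1+\theta e_j),\qquad\text{where }\ \bar q=1-\frac{p(1,0)+p(1,1)}2,\quad\theta=\frac{\eta\,(p(1,1)-p(1,0))}{\bar q}.\tag{8}$$
Put $\mu=(1+\theta)/(1+\theta/2)>1$. Raising $e_j$ by $\frac12$ multiplies $1+\theta e_j$ by at least $\mu$.

Under the prescribed opening the $e_j$ are independent, with a common law that does not depend on $z$. Moreover $\alpha=\mathbb P(e_j>0)$ tends to zero as $r$ grows. Define
$$\zeta=\mathbb E[(1+\theta e_j)\mu^{e_j}]\ge1,\qquad\chi=\zeta^{-1}\,\mathbb E[(1+\theta e_j)\mu^{1-e_j}].$$
Suppose she plays a constant action $b$ in the claim and then opens as prescribed. Call transmission *faulty* if $\hat b\ne b$ or $\sum_je_j>D$. This has probability at most $\exp(-rM\gamma^2/2)+2^M\alpha^{\kappa M}$. We can therefore fix $r$ so large that, for all large $M$,
$$\alpha\le\tfrac14,\qquad\zeta\le\mu^{\kappa/2},\qquad\chi\ge\mu^{1/2},\qquad[\mu(1+\theta)]^M\,\mathbb P(\text{faulty})\le2^{-M}.\tag{9}$$
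Let $\tilde z_j$ be the affine function of $\hat z_j$ whose mean is $z_j$ under the prescribed opening.

*Step 2: the contract.* Wages are as follows.

- Each partner $i\ge3$ gets $H$ per success in the audit, and $H'$ per success elsewhere.
- Partner 1 gets $H$ per success in production and in the audit. In the other phases she gets the neutral wage against the others' prescribed behavior.
- Partner 2 gets the remaining output in production, $H'$ per success in the claim and the opening, and his neutral wage in the audit. For seal period $j$ he gets $(1-\tilde z_j)\omega_0+\tilde z_j\omega_1$. Here $\omega_a$ is his neutral wage for that period against action $a$ of partner 1.

In addition, partner 1 pays $R\hat b$ to partner 2. If all $M$ audit periods fail, she also pays a fine $\bar q^{-M}A(\hat z)$, which is thrown away. Here
$$A(\hat z)=\zeta^{-M}\,c_{x(\hat z)}\,\mu^{\operatorname{dist}(\hat z,\,\mathcal C_{\hat b})},$$
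and $x(\cdot)$ selects a nearest word of $\mathcal C$ by a fixed rule. The weights $c_x\in[\mu^{-1/4},\mu^{1/4}]$ depend on the production outputs and are chosen in Step 4.

Outside production, wages per period are bounded independently of $T$. A lump-sum deduction of order $M$ therefore ensures (1).

*Step 3: partners other than 1.* Consider $i\ge3$, and even let him know $x$ and $w$. Work is optimal for him in the audit. An output in the seal or the opening affects the others' behavior in only one audit period, which changes his payoff by at most $H$. A success at the test date makes partner 1 work in the claim, which benefits him. No other output affects the others' behavior. By backward induction, always working is optimal if $H'\ge H+H/\gamma$.

Partner 2 is indifferent in the audit. An output in the opening affects his other payments only through one $\tilde z_j$, and by a bounded amount. So work is optimal there for a large enough constant $H'$. In the claim, successes increase both his wage and $\hat b$, so work is again optimal. His expected payoff from the claim, including the prize, is a constant plus $R_2\sigma_{\tau(x)}$, where $R_2\ge R/2$.

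In production he therefore maximizes the expectation of a sum over dates. Its $t$-th term is a bounded current payoff plus $R_2\mathbf 1\{\tau(x)=t\}\sigma_t$.

After any history of the seal, his belief about $x$ is a product distribution of the kind in Lemma 8, conditioned on $\mathcal C$. Production outputs before $t$ favor an earlier test date over $t$ by a likelihood ratio of at most $1/\underline\pi$. They do not distinguish $t$ from later dates. So at date $t$ he always assigns probability at least $\underline\pi/(6N)$ to $\tau(x)=t$.

Take $R$ to be a large enough multiple of $T$. Then work maximizes the conditional expectation of the $t$-th term after every history. If he works at $t$, the unconditional expectation of that term does not depend on his earlier production actions. Hence always working is optimal in production.

Finally, fix $x$ and suppose he behaves as prescribed after the seal. Since $\tilde z_j$ has mean $x_j$, every strategy in the seal gives him expected net payoff zero for that phase. His later payoffs are unaffected by it. So he is willing to randomize.

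*Step 4: partner 1.* She works in the audit, since successes earn $H$ and avert the fine. By (8), her expected payoff from the audit, including the fine, is a constant minus
$$H\bar q\theta\sum_je_j+A(\hat z)\prod_j(1+\theta e_j).\tag{10}$$
Changing one $\hat z_j$ by $\frac12$ changes $A(\hat z)$ by a factor of at most $\mu$. So (10) is nondecreasing in each $e_j$.

Couple her possible strategies by letting a success occur whenever an independent uniform variable is below the current success probability. The prescribed opening then minimizes all the $e_j$ at once. Her wages there are neutral, so this opening is optimal for every $z\in\{0,1\}^M$. The first term of (10) then has constant expectation.

Her wages in the claim are also neutral, and its outputs otherwise matter only through $\hat b$. So one of the two constant actions $b$ is optimal there. The expected prize is a constant plus $R_1b$, where $R/2\le R_1\le R$.

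Fix the production outputs, and let $\Phi(z,b)$ be her expected fine. Suppose that $z$ is at distance $d<D$ from some $x\in\mathcal C_b$. Unless transmission is faulty, $x$ is the unique nearest word to $\hat z$, and the second term of (10) equals
$$c_x\,\zeta^{-M}\prod_j(1+\theta e_j)\mu^{|\hat z_j-x_j|}.$$
This expression has mean $c_x\chi^d$. By (9), for arbitrary real weights $c$,
$$|\Phi(z,b)-c_x\chi^d|\le2^{1-M}\max_{x'}|c_{x'}|.\tag{11}$$
Taking $d=0$, we see that the linear map $c\mapsto(\Phi(x,\sigma_{\tau(x)}))_{x\in\mathcal C}$ is within $2^{1-M}$ of the identity in the maximum norm. We can therefore choose weights $c_x=1+O(2^{-M})$ such that
$$\Phi(x,\sigma_{\tau(x)})=1\quad\text{for all }x\in\mathcal C.\tag{12}$$
For large $M$ these weights lie in the required interval. Also, (9) and (11) then give $\Phi(z,b)>1$ whenever $1\le d<D$.

Suppose instead that $\operatorname{dist}(z,\mathcal C_b)\ge D$. We have
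$$\operatorname{dist}(\hat z,\mathcal C_b)\ge D-\sum_je_j,\qquad\prod_j(1+\theta e_j)\ge\mu^{\sum_je_j},\qquad\mathbb P(\hat b=b)\ge\tfrac12 .$$
Together with $\zeta^M\le\mu^{D/2}$, these give $\Phi(z,b)\ge\frac12\mu^{D/2-1/4}$. Choose $M$ of order $\log T$ so that this bound is at least $R+1$ and $2^{\kappa M}\ge T$.

In both cases we obtain
$$R_1b+\Phi(z,b)\ge R_1\sigma_{\tau(x(z))}+1,\tag{13}$$
with equality under her prescribed strategy. Her wages in the seal are neutral. Up to a constant, her payoff from any strategy is thus at most
$$\mathbb E\Big[\sum_{t=1}^N\big(H\sigma_t-v_1(a_1(t))\big)-R_1\sigma_{\tau(x(z))}\Big].$$
The date $\tau(x(z))$ is fixed before production begins, and $R_1\ge2H$ for large $T$. So this bound is maximized by shirking at that date and working at all others. The maximum does not depend on $z$. Her prescribed strategy attains it for every $x\in\mathcal C$, and is therefore a best response.

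*Step 5: the loss.* All production periods but one are efficient. The other phases and the lump sum cost $O(M)$, and the expected fine is 1 by (12). The loss is thus $O(\log T)$. All payments are at most $O(T)+\exp(O(M))$ in absolute value, which is polynomial in $T$. ■

## 6 The Order of the Second-Best Loss

We finish by showing that the logarithmic lower bound of Theorem 6 cannot be improved.

**Theorem 9** *In Example 4, $\Lambda_T^s=\Theta(1)$ and $\Lambda_T=\Theta(\log T)$.*

**Proof.** By Theorems 3 and 6, only the upper bound on $\Lambda_T$ remains. Let $T$ be large, and put
$$N=\lfloor T/6\rfloor,\qquad m=5N,\qquad B=248,\qquad\bar\Lambda=\max_{T'\le T-N}\Lambda_{T'},$$
where $\Lambda_0=0$. Play consists of a block of $N$ periods, an inquiry, and a continuation. The inquiry ends at its first success or after $m$ failures.

In the block and the inquiry, partner 1 gets $112/3$ per success, less 13 per period. Partner 2 gets the remaining output. Against effort 2, her efforts 1 and 2 both yield zero, and effort 0 yields less. His expected net payoff from effort 2 is 18 or 8, according as her effort is 2 or 1.

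Partner 2 is fined 120 for each failure in the inquiry. If there are $m$ such failures, he is also fined
$$F=B\,16^N\,2^S\,(8/5)^m,$$
where $S$ is the number of successes in the block. All fines are thrown away.

The remaining $T'$ periods follow a contract and an equilibrium that ignore the past and lose at most $\bar\Lambda+1$. Using lump sums and disposal, we set the continuation payoffs to $0$ for partner 1 and $18T'-\bar\Lambda-1$ for partner 2. Thus (1) holds.

Partner 2 is to choose effort 2 throughout the block and the inquiry. With probability $8^{-N}$, partner 1 is *active* and chooses efforts 1 and 2 by independent fair coins in the block. Otherwise she chooses effort 2 there. She *accuses* if she is active and her effort was 1 in exactly the successful periods of the block. In the inquiry she chooses effort 1 if she accuses, and effort 2 otherwise. By her indifference, this is a best response.

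Define the cost of the inquiry to partner 2 as his fines plus his shortfall from 18 per period. Under effort 2, its expected remaining cost is always nonnegative. A lower effort saves at most 15, lowers his expected wage, and raises the probability of failure by at least $1/8$. By backward induction, effort 2 is optimal in the inquiry whether or not she accuses.

The expected cost of the inquiry is $c_1+F(5/8)^m$ if she accuses and $c_0+F4^{-m}$ if she does not, where $0\le c_0,c_1\le230$. We write it as
$$c_0+B\,16^N2^S\,\mathbf 1\{\text{accuse}\}+\Delta.\tag{14}$$
We have $F4^{-m}\le B2^{-N}$. Every output sequence of the block has probability at least $4^{-N}$, so he never assigns probability above $2^{-N}$ to her being active. Hence, after any of his block histories, the conditional mean of $|\Delta|$ is at most $(230+B)2^{-N}$.

Now fix a pure strategy of partner 2 in the block. Let $\mathbb E^0$ refer to the law of outputs when partner 1 always chooses effort 2. Let $\delta$ be the $\mathbb E^0$-expected number of periods in which he deviates. The true law of outputs has density at most 2 relative to this law. So his gain in the block is at most $30\delta$. The term $\Delta$ can differ from its value under obedience only after a first deviation. For large $N$, his gain through it is therefore at most $\delta$.

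Summing over partner 1's coins, the middle term of (14) has expectation $B\,\mathbb E^0\prod_t\psi_t$. Here $\psi_t=1$ after a failure. After a success, $\psi_t$ is $1$, $4/3$ or $2$ according as his effort is $2$, $1$ or $0$. Since every $\psi_t\ge1$,
$$B\,\mathbb E^0\prod_t\psi_t\ge B+B\,\mathbb E^0\sum_t(\psi_t-1)\ge B+B\delta/8=B+31\delta.$$
Under obedience the expectation is $B$. Thus no deviation is profitable.

In this equilibrium, the expected loss in the block and the inquiry is bounded by a constant. Hence there is a constant $C$ such that, for large $T$,
$$\Lambda_T\le C+\max_{T'\le T-\lfloor T/6\rfloor}\Lambda_{T'}.$$
Iterating gives $\Lambda_T=O(\log T)$. ■

**Remark 10** We have not shown that output contracts lose $O(\log T)$ in every partnership. Nor have we shown that the logarithm is necessary in the games of Theorem 7, since Example 4 has three effort levels. Our upper bounds construct one equilibrium of each contract and do not exclude others.
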